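# The Exact Tradeoff in Bicriteria Online Matching with Large Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online matching with free disposal when both weight and cardinality are to be maximized. Let $f(p)=p(1-e^{-1/p})$. For large capacities, Korula, Mirrokni and Zadimoghaddam gave algorithms with ratios tending to $(f(p),f(1-p))$, and reported a gap of up to 9% between this curve and their hardness curve. We close the gap. When the range of weights is unrestricted, no randomized algorithm goes beyond $(f(p),f(1-p))$, whatever the capacities. The argument also gives the large-capacity frontier for any fixed number of weight objectives.

We then drop the capacity assumption. If the positive weights at each bin never increase over time, as with vertex weights, we obtain $(f(p),f(1-p))$ for all capacities. For arbitrary weights and capacities, we keep the cardinality ratio $f(1-p)$ with a smaller weight ratio. We do not bound the running time of these two algorithms. Finally, we improve the known $(1/3,0.3698)$ guarantee for small capacities to $(1/3,0.391)$ in polynomial time.

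## 1 Introduction

An online allocation is often judged by several objectives, and an item spent on one may be useless for another. Korula, Mirrokni and Zadimoghaddam [14] studied this conflict for the weight and the cardinality of a matching. Their algorithm tosses a biased coin for each item to decide which objective it will serve. The coin ignores both the item and the current allocation, so a more careful rule might be expected to do better. We show that for large capacities no rule does better in the worst case. For small capacities, we obtain new guarantees from a rule that does look at the allocation.

**Applications in Display Advertising.** Bins represent advertising contracts, and items represent pageviews. Weight measures the quality of the delivered impressions, and cardinality measures how much of the contracted volume is delivered. Our hardness result gives the exact worst-case price of one guarantee in terms of the other. Our algorithms also apply when some contracts are small.

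**Problem Formulation.** Bins $a\in A$ have integer capacities $n(a)\ge1$. Items arrive one at a time. Item $i$ reveals its eligible bins and a weight $w_{ia}\ge0$ for each of them, and must at once be assigned to one of these bins or discarded. Under *free disposal*, a bin may receive any set $I^a$ of items. It contributes the sum of the $n(a)$ largest weights in $I^a$ to the *weight*, and $\min(|I^a|,n(a))$ to the *cardinality*.

Let $W_{\rm opt}$ and $C_{\rm opt}$ be the separate offline optima. A randomized algorithm is an $(\alpha,\beta)$-approximation if, on every input fixed in advance, its expected weight is at least $\alpha W_{\rm opt}$ and its expected cardinality is at least $\beta C_{\rm opt}$.

Set $f(0)=0$, and for $r>0$ set
$$f(r)=r\left(1-e^{-1/r}\right)=\int_0^1\min\Big\{1,\;r\ln\frac1{1-u}\Big\}\,du. \tag{1}$$
The integral shows that $f$ is strictly increasing and 1-Lipschitz.

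**Results and Techniques.** The main theorem of [14] gives, for each $0<p<1$, ratios tending to $(f(p),f(1-p))$ as $\min_a n(a)\to\infty$. The hardness curve reported there meets this curve at $p=1/2$, and is up to 9% away from it elsewhere. Our main result is a matching bound at every point.

**Theorem 1.** *Fix $d\ge1$. If a randomized algorithm is an $(\alpha,\beta)$-approximation on all instances whose capacities equal $d$, then $\alpha\le f(p)$ and $\beta\le f(1-p)$ for some $p\in[0,1]$. Hence $\{(f(p),f(1-p)):0\le p\le 1\}$ is the exact Pareto frontier in the limit of large capacities.*

As in [14], the instance uses triangular graphs and rapidly growing weights. The new step is to run the two objectives on different time scales. A small triangular instance for weight is restarted as soon as the algorithm has spent more than a $p$ fraction of the items on it in expectation. Many such restarts fit inside one step of a large triangular instance for cardinality. Every step of the large instance therefore receives at most about a $1-p$ fraction of its items.

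We next ask whether large capacities are needed to reach this curve. For $1<\Lambda\le\infty$, call an instance *$\Lambda$-separated* if, whenever $j$ arrives before $i$ and $0<w_{ja}<w_{ia}$, we have $w_{ia}\ge\Lambda w_{ja}$. For $\Lambda=\infty$, this says that the positive weights at each bin never increase. An example is $w_{ia}\in\{0,w_a\}$.

**Theorem 2.** *For every $0<p<1$ and $1<\Lambda\le\infty$, there is a $\big((1-1/\Lambda)f(p),\,f(1-p)\big)$-approximation for $\Lambda$-separated instances with arbitrary capacities.*

Our hard instances can be made $\Lambda$-separated for any finite $\Lambda$. For such $\Lambda$, Theorem 2 is thus optimal up to the factor $1-1/\Lambda$. The algorithm lets two copies of RANKING bid for each item. The exchange rate between their bids is computed from the distribution of the algorithm's state.

For arbitrary weights, we prove the following.

**Theorem 3.** *Let $0<p<1$ and $q=1-p$. For arbitrary weights and capacities:*

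*(a) If the weight objective alone has a $\gamma$-competitive algorithm for unit capacities, there is a $(\gamma p,\,f(q))$-approximation.*

*(b) There is a polynomial-time $\Big(\frac p{1+p},\;q\big(1-\frac1{e(1+\ln(1/q))}\big)\Big)$-approximation.*

The table compares cardinality ratios at weight ratio $1/3$, for unit capacities.

| Result | Cardinality ratio |
|---|---|
| Theorem 2 of [14] | $0.3698$ |
| Theorem 3(b), $p=1/2$ | $0.391$ |
| Theorem 3(a), $p=5/9$, with $\gamma=0.6$ from the preprint [9] | $0.3976$ |
| Upper bound from Theorem 1 | $0.509$ |

We make no running-time claim in Theorems 2 and 3(a). The exact frontier for unit capacities and arbitrary weights remains open. Its endpoint is the optimal ratio for edge-weighted online matching.

**Related Work.** RANKING achieves the optimal ratio $1-1/e$ for cardinality [13], and extends to vertex weights [2]. Feldman et al. [10] introduced free disposal and obtained $1-1/e$ for edge weights with large capacities. For unit capacities, the ratio $1/2$ was first beaten in [8] and later raised to $0.5368$ [3]. Farhadi and Hajiaghayi [9] recently gave a randomized algorithm with expected weight at least $0.6\,W_{\rm opt}$ on every fixed input. We use that result only for the third row of the table.

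Apart from [14], the closest work is that of Esfandiari, Korula and Mirrokni [7], who give nearly tight bounds for two submodular or weighted objectives. Aggarwal et al. [1] study matchings that are balanced between two edge colors. They also generalize RANKING, but use a different benchmark.

We borrow several tools. Triangular instances come from [13, 12]. Our analyses of RANKING use the gain-sharing method of Devanur, Jain and Kleinberg [5], with two thresholds in Section 4.2 in the spirit of [11]. The condition that fixes our exchange rate is the Eisenberg–Gale market equilibrium condition [6], with the objectives as buyers and the outcomes of the algorithm's randomness as goods.

## 2 Hardness Instances

We fix an algorithm and build its input step by step. Each choice depends only on the algorithm's *expected* allocation on the prefix built so far. The result is therefore a fixed instance, independent of the algorithm's coins.

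### 2.1 Triangular Instances with a Limited Supply

Consider $m$ containers, all initially *live* with load zero. In step $t=1,\dots,m$, nonnegative loads totaling $x_t$ are added to the live containers. A live container of least load is then *retired*. Let $\ell_t$ be its load.

**Lemma 1.** *If $r\ge0$ and $x_1+\dots+x_t\le rt$ for all $t$, then $\sum_{t=1}^m\min(1,\ell_t)\le mf(r)+1$.*

*Proof.* Let $L_t=\ell_1+\dots+\ell_t$. Just before the $t$th retirement, the $m-t+1$ live containers hold at most $rt-L_{t-1}$ in total. Thus
$$L_t\le L_{t-1}+\frac{rt-L_{t-1}}{m-t+1}. \tag{2}$$
Define $b_t=r\sum_{j\le t}1/(m-j+1)$ and $B_t=b_1+\dots+b_t$. Then $B_{t-1}+(m-t+1)b_t=rt$, so $B_t$ satisfies (2) with equality. The right side of (2) is nondecreasing in $L_{t-1}$. By induction, $L_t\le B_t$.

The sequence $b_t$ is nondecreasing. If $J$ of its terms are at most 1, then
$$\sum_t\min(1,\ell_t)\le L_J+(m-J)\le\sum_t\min(1,b_t).$$
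For $t<m$ we have $b_t\le r\ln\frac{m}{m-t}$, and so
$$\min(1,b_t)\le m\int_{t/m}^{(t+1)/m}\min\Big\{1,\;r\ln\frac1{1-u}\Big\}\,du.$$
Sum these inequalities, bound the term $t=m$ by 1, and apply (1). ∎

### 2.2 A Tight Bound via Two Time Scales

Fix $p\in[0,1]$, an integer $m\ge2$, and a finite $\Lambda\ge m^3+m$. There are $m$ *heavy* bins, and $m$ *blocks* of $m^2$ *light* bins each. Every bin has capacity $d$. Items arrive in *groups* of $d$ identical items. The input consists of $m$ *epochs* of $m^2$ groups each.

**Light edges.** Initially all blocks are live. Each item has an edge of weight 1 to every bin in every live block. The load of a block is the expected number of items assigned to it, divided by $m^2d$. At the end of each epoch, we retire a live block of least load.

**Heavy edges.** Each epoch is divided into *rounds*, numbered $1,2,\dots$ across the whole input. At the start of a round, all heavy bins become live. Each item of round $j$ has an edge of weight $\Lambda^j$ to every live heavy bin. The load of a heavy bin is the expected number of items *of the current round* assigned to it, divided by $d$. After the $t$th group of a round, we do the following:

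- If the total load of all heavy bins, live or retired, exceeds $pt$, the round is *complete*. The next group starts a new round.
- Otherwise, we retire a live heavy bin of least load.

A round that is still in progress at the end of an epoch is abandoned. The next lemma shows that the construction never runs out of heavy bins.

**Lemma 2.** *If the weight ratio satisfies $\alpha>f(p)+2/m$, then no round retires all $m$ heavy bins. In particular, every round has at most $m$ groups.*

*Proof.* Suppose round $j$ is the first to retire all of them, and end the input at that moment. We can assign the $t$th group of this round to the $t$th retired bin, so $W_{\rm opt}\ge md\Lambda^j$.

The round was never complete, so its loads satisfy Lemma 1 with $r=p$. We have $E[\min(d,N)]\le\min(d,E[N])$ for any random count $N$. Hence the heavy edges of round $j$ contribute at most $d\Lambda^j(mf(p)+1)$ to the expected weight.

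Every other edge has weight at most $\Lambda^{j-1}$, and the total capacity is $(m^3+m)d\le\Lambda d$. These edges contribute at most $d\Lambda^j$. It follows that $\alpha\le f(p)+2/m$, a contradiction. ∎

**Lemma 3.** *If $\alpha>f(p)+2/m$, then $\beta\le f(1-p)+3/m$.*

*Proof.* By Lemma 2, complete rounds cover at least $m^2-m$ groups of each epoch. So in expectation at least $p(m^2-m)d$ of the epoch's $m^2d$ items go to heavy bins. Each epoch therefore adds load at most $1-p+1/m$ to the blocks.

A block has total capacity $m^2d$. Applying Lemma 1 to the blocks, the expected cardinality in light bins is at most
$$m^2d\,\big(mf(1-p+1/m)+1\big)\le m^3d\,\big(f(1-p)+2/m\big).$$
The heavy bins add at most $md$. On the other hand, each epoch can be assigned to the block retired at its end, so $C_{\rm opt}=m^3d$. ∎

*Proof of the bound in Theorem 1.* With $p=1$ no round can be complete, so Lemma 2 forces $\alpha\le f(1)+2/m$ for all $m$. Hence $\alpha=f(p^*)$ for some $p^*\in[0,1]$.

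If $p^*>0$, apply Lemma 3 with any $p<p^*$ and let $m\to\infty$. This gives $\beta\le f(1-p)$. Letting $p\to p^*$ gives $\beta\le f(1-p^*)$.

If $p^*=0$, omit the heavy edges. Each epoch adds load at most 1 to the blocks, so Lemma 1 gives $\beta\le f(1)+1/m$ for all $m$. ∎

### 2.3 The Frontier for Any Number of Objectives

The matching algorithmic guarantee is Lemma 3 of [14]. For completeness we include a short proof, using the decomposition by weight levels from [4].

**Lemma 4 ([14]).** *Let $0<p\le1$. A subroutine that receives each item independently with probability $p$ can obtain expected weight at least*
$$\min_a\;p\Big(1-\big(1+\tfrac1{p\,n(a)}\big)^{-n(a)}\Big)\,W_{\rm opt}.$$
*This ratio tends to $f(p)$ as $\min_a n(a)\to\infty$.*

*Proof.* Let $h_a(j)=\max\{0,\,1-(1+\frac1{pn(a)})^{j-n(a)}\}$. Summing a geometric series gives
$$\min(n(a),N)=\sum_{j=0}^{N-1}h_a(j)+p\,n(a)\big(h_a(0)-h_a(N)\big).$$
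Let $N_a(w)$ count the items of weight at least $w$ that the subroutine has assigned to $a$. Assign each received item $i$ to an eligible bin maximizing $\int_0^{w_{ia}}h_a(N_a(w))\,dw$, and call the maximum $z_i$. Set $z_i=0$ for unassigned items.

From now on, let $N_a$ denote the final counts. By the identity above, the weight equals $\sum_iz_i+\sum_an(a)u_a$, where
$$u_a=p\int_0^\infty\big(h_a(0)-h_a(N_a(w))\big)\,dw.$$
Since $h_a$ is nonincreasing, every edge $(i,a)$ satisfies $E[z_i]\ge pE\int_0^{w_{ia}}h_a(N_a(w))\,dw$. Hence $E[z_i+u_a]\ge p\,h_a(0)\,w_{ia}$. Summing over an optimal matching proves the lemma. ∎

Cardinality is the case of unit weights, and adding items to a bin hurts neither objective. Two subroutines with probabilities $p$ and $1-p$ therefore give the last sentence of Theorem 1.

*Remark.* The formula printed for Theorem 4 of [14] appears to contain a misprint. Read literally, with its parameter $\gamma$ set to $1/e$, it excludes the point $(0.55,0.24)$, which is attained with $p=3/4$. Our comparison is with the gap reported in that paper.

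Now suppose there are $k$ weight functions, and each counts its own $n(a)$ best items in bin $a$.

**Theorem 4.** *For fixed $k$, ratios $(\alpha_1,\dots,\alpha_k)$ are attainable in the limit of large capacities if and only if there are $p_c\ge0$ with $\sum_cp_c=1$ and $\alpha_c\le f(p_c)$ for all $c$.*

*Proof.* Sufficiency follows from Lemma 4. The stated region is closed, so it is enough to prove necessity for each fixed capacity $d$.

By Theorem 1, each $\alpha_c\le f(1)$. Suppose $\sum_cf^{-1}(\alpha_c)>1$. Drop the objectives with $\alpha_c=0$, and choose $0\le p_c<f^{-1}(\alpha_c)$ with sum 1. Let the last objective, numbered $k$, be cardinality.

Give every other objective $c$ its own $m$ heavy bins, and its own rounds with parameter $p_c$, all on the same groups of items. Objective $c$ gives weight zero to every edge except those to its own heavy bins. For large $m$, the proof of Lemma 2 applies to each $c<k$. An epoch therefore adds load at most
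$$1-(1-1/m)\sum_{c<k}p_c\le p_k+1/m$$
to the blocks. The calculation in Lemma 3 gives $\alpha_k\le f(p_k)+2/m+k/m^2$, which fails for large $m$. ∎

## 3 Algorithm for Separated Weights

We now allow arbitrary capacities. Our algorithms assign items to *slots*, each of which can be taken once. We use the following standard property [13, 5].

**Lemma 5.** *Suppose each item has a fixed ordered list of slots and takes the first free slot on it, if any. Compare this run with the run in which a slot $s$ is deleted. The runs agree until $s$ is taken. At all times, every slot that is free in the run without $s$ is also free in the original run.*

*Proof.* The first claim is immediate. For the second, use induction on the items. Suppose an item takes slot $b$ in the original run, and $b$ is also free in the run without $s$. By the induction hypothesis, $b$ is the item's first free slot in that run too, so it is taken in both. ∎

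### 3.1 Bidding for Items

Each slot $s$ has a color $c\in\{1,2\}$. An item $i$ adjacent to $s$ has a value $v_{is}>0$ for it. We assume that *the values at each slot are nonincreasing in arrival order*.

Let $p_1=p$, $p_2=1-p$, and $g_c(y)=e^{(y-1)/p_c}$. Each slot draws an independent uniform rank $y_s\in[0,1]$. A slot $s$ of color $c$ makes each adjacent item $i$ the *offer*
$$o_{is}=v_{is}\big(1-g_c(y_s)\big).$$
When $i$ arrives, the algorithm chooses multipliers $\lambda_{i1},\lambda_{i2}>0$. The item takes the free adjacent slot with the largest scaled offer $\lambda_{ic}o_{is}$, if there is one. Ties are broken in a fixed order.

Let $O_{ic}$ be the largest offer to $i$ from a free slot of color $c$, or zero if there is none. Let $M_i=\max_c\lambda_{ic}O_{ic}$, and let $X_{ic}$ be the indicator that $i$ takes a slot of color $c$.

The multipliers depend only on the *distribution* of $(O_{i1},O_{i2})$ over the ranks. By induction, this distribution is determined by the input seen so far. So the multipliers can be chosen online, and they do not depend on the realized ranks.

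**Lemma 6.** *The multipliers can be chosen so that*
$$E[M_iX_{ic}]\ge p_c\,E[M_i] \tag{3}$$
*for every color $c$ with $\Pr[O_{ic}>0]>0$.*

*Proof.* If at most one color has this property, any positive multipliers work. Otherwise, put $\lambda_{i1}=\lambda$ and $\lambda_{i2}=1-\lambda$, and consider
$$R(\lambda)=\frac{E[M_iX_{i1}]}{E[M_i]},\qquad 0<\lambda<1.$$
Offers of distinct slots are independent, and offers of color 2 have no atoms. So for each $\lambda$, the event $\lambda O_{i1}=(1-\lambda)O_{i2}>0$ has probability zero. By dominated convergence, $R$ is continuous.

Moreover,
$$R(\lambda)\le\frac{\lambda E[O_{i1}]}{(1-\lambda)E[O_{i2}]},$$
which tends to 0 as $\lambda\to0$. By symmetry, $R(\lambda)\to1$ as $\lambda\to1$. Choose $\lambda$ with $R(\lambda)=p_1$. Then (3) holds with equality for both colors. ∎

**Lemma 7.** *With these multipliers, the expected value collected in slots of color $c$ is at least $f(p_c)$ times the value of any matching of items to slots of color $c$.*

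*Proof.* When an item $j$ takes a slot $s$ of color $c$, split its value into $z_j=o_{js}$ and $u_s=v_{js}g_c(y_s)$. All other shares are zero. It suffices to show that every adjacent pair $(i,s)$, with $s$ of color $c$, satisfies
$$E[z_i+u_s]\ge f(p_c)\,v_{is}. \tag{4}$$
Since values at $s$ are nonincreasing, $u_s\ge v_{is}g_c(y_s)$ whenever $s$ is taken by $i$ or an earlier item.

If $O_{ic}=0$ almost surely, then $s$ is almost surely taken before $i$ arrives. In this case $E[u_s]\ge v_{is}\int_0^1g_c=f(p_c)v_{is}$. So assume that (3) holds for $c$.

Fix all ranks except $y_s$, and run the algorithm without $s$, *keeping the same multipliers*. Let $\tau$ be the largest scaled offer available to $i$ in that run, divided by $\lambda_{ic}$. Put $\tau=0$ if there is no offer. Note that $\tau$ does not depend on $y_s$. Lemma 5 gives two facts:

1. For every $y_s$, we have $M_i\ge\lambda_{ic}\tau$.
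2. If $o_{is}>\tau$, then $s$ is taken by $i$ or an earlier item.

By the first fact and (3),
$$E[z_i]=\frac{E[M_iX_{ic}]}{\lambda_{ic}}\ge p_c\,E[\tau]. \tag{5}$$

We next claim that, conditioned on the other ranks,
$$E_{y_s}[u_s]\ge f(p_c)\,v_{is}-p_c\,\tau. \tag{6}$$
If $\tau\ge v_{is}(1-e^{-1/p_c})$, the right side is at most zero. Otherwise, choose $\theta\in(0,1]$ with $v_{is}(1-g_c(\theta))=\tau$. By the second fact,
$$E_{y_s}[u_s]\ge v_{is}\int_0^\theta g_c(y)\,dy=p_cv_{is}\big(g_c(\theta)-e^{-1/p_c}\big)=f(p_c)v_{is}-p_c\tau.$$
Taking expectations in (6) and adding (5) proves (4). ∎

### 3.2 From Slots to Bins

*Proof of Theorem 2.* Sort the distinct positive weights seen so far at a bin. Cut this list between consecutive weights whose ratio is at least $\Lambda$, and call the pieces *clusters*.

When a positive weight $w$ arrives, every earlier positive weight below $w$ is at most $w/\Lambda$. So $w$ is the smallest value in its cluster, and its arrival neither merges nor splits earlier clusters. Clusters can therefore be maintained online, and the weights in each cluster arrive in nonincreasing order.

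Split each bin $a$ into $n(a)$ *units*. Give each unit the following slots:

- One slot of color 1 for each cluster of $a$, created when the cluster first appears. It is adjacent, with value $w_{ia}$, to the items whose weight at $a$ lies in that cluster.
- One slot of color 2. It is adjacent, with value 1, to all items eligible for $a$.

Run the algorithm of Section 3.1, and assign each item to the bin that owns its slot.

The cardinality is at least the number of taken slots of color 2. By Lemma 7, this has expectation at least $f(1-p)C_{\rm opt}$.

Similarly, the slots of color 1 collect expected value at least $f(p)W_{\rm opt}$. Within one unit, these slots hold weights from distinct clusters. The largest of these weights is therefore at least $1-1/\Lambda$ times their sum. A bin can count the heaviest item from each of its units, which gives the weight guarantee. ∎

## 4 Algorithms for Small Capacities and Arbitrary Weights

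We again split bins into units. As in [14], each objective works with its own copy of the units, and a bin receives the items assigned to either copy.

### 4.1 Keeping the Full Cardinality Ratio

*Proof of Theorem 3(a).* Keep the slots of color 2 from Section 3.2. Replace the slots of color 1 by one private slot for each item, whose offer is the constant 1. Items that take their private slots are passed to the $\gamma$-competitive algorithm.

The proof of Lemma 6 applies unchanged, and so does the proof of Lemma 7 for color 2. The cardinality ratio is therefore at least $f(q)$.

Since $O_{i1}=1$, we have $M_i\ge\lambda_{i1}$, with equality when $X_{i1}=1$. Thus (3) gives $\Pr[X_{i1}=1]\ge p$. So the passed items contain a matching of expected weight at least $pW_{\rm opt}$.

On a fixed input, the set of passed items depends only on the ranks, and not on the coins of the weight algorithm. Conditioning on the ranks and applying its guarantee gives expected weight at least $\gamma pW_{\rm opt}$. ∎

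### 4.2 A Closed-Form Bound for Independent Sampling

Here we analyze the small-capacity algorithm of [14]. Each item is sent independently to a greedy subroutine with probability $p$, and otherwise to RANKING. The greedy subroutine chooses a unit with the largest marginal gain in weight. RANKING gives the units independent uniform ranks in $[0,1]$ and chooses the free eligible unit of least rank.

*Proof of Theorem 3(b).* The weight bound is Lemma 4 of [14], whose short proof we recall. Let $W$ be the greedy weight, and let $W_s$ be the final weight in unit $s$. If an optimal matching assigns $i$ to $s$, then the expected marginal gain from $i$ is at least $p(w_{is}-E[W_s])$. Summing gives $E[W]\ge p(W_{\rm opt}-E[W])$, as required.

For cardinality, let $\kappa=1+\ln(1/q)$ and $g(y)=e^{\kappa(y-1)}$. When RANKING matches an item $j$ to a unit $s$, set $z_j=1-g(y_s)$ and $u_s=g(y_s)$. All other shares are zero.

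Fix an edge $(i,s)$. Condition on all ranks except $y_s$, and on the coins of the items before $i$. In the run without $s$, let $\theta_j$ be the least rank of a free eligible unit when $j$ arrives, or 1 if there is none. Let $\sigma$ be the maximum of $\theta_j$ over the items before $i$ that are adjacent to $s$ and were sent to RANKING. Put $\sigma=0$ if there are no such items, and let $\Delta=\max(0,\theta_i-\sigma)$.

By Lemma 5, and ignoring ties, $s$ is taken before $i$ exactly when $y_s<\sigma$. This contributes $\int_0^\sigma g$ to $E[u_s]$.

Independently, $i$ is sent to RANKING with probability $q$. In that event, if $\sigma<y_s<\theta_i$, then $i$ takes $s$ and $z_i+u_s=1$. For all other $y_s$, Lemma 5 gives $z_i\ge1-g(\theta_i)$. The conditional expectation of $z_i+u_s$ is therefore at least
$$\int_0^\sigma g+q\Big[\Delta+(1-\Delta)\big(1-g(\theta_i)\big)\Big]=\frac{g(\sigma)-e^{-\kappa}}{\kappa}+q-q(1-\Delta)g(\theta_i). \tag{7}$$
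Since $\theta_i\le\sigma+\Delta$ and $xe^{-\kappa x}\le1/(e\kappa)$ for all $x$,
$$q(1-\Delta)g(\theta_i)\le q\,g(\sigma)\,e^{\kappa}(1-\Delta)e^{-\kappa(1-\Delta)}\le\frac{q\,e^{\kappa-1}g(\sigma)}{\kappa}=\frac{g(\sigma)}{\kappa}.$$
So (7) is at least $q-e^{-\kappa}/\kappa=q\big(1-\frac1{e\kappa}\big)$. Summing over a maximum matching completes the proof. ∎

At $q=1$, this cardinality bound and $f(q)$ have the same value $1-1/e$ and the same derivative $1-2/e$. Also $f(p)-p/(1+p)\le p^2$. Hence, as $p\to0$, Theorem 3(b) is within $O(p^2)$ of the hardness curve of Theorem 1 in both coordinates, even for unit capacities.
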